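# Lariats Without Knots: Subgradient Following by the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Shalev-Shwartz and Shártov minimize $\sum_i h_i(x_i)+\sum_i g_i(x_i-x_{i+1})$, for convex $h_i$ and $g_i$, by a recursion on subsets of the plane. Their main result is that these sets are the subdifferential graphs of the partial value functions, and that an optimum can be read from them. We give a short proof from first principles. Adding tangent lines shows that each set lies inside the corresponding graph, and the intermediate value theorem shows that it fills the graph.

The proof uses no minimax theorem, biconjugation or subdifferential sum rule. It also relaxes the assumption of strong duality to nonemptiness of the last set. We then treat convolution filters and quadratic multivariate problems.

## 1. Sub-Introduction

Consider two ways of smoothing a sequence $y_1,\dots,y_n$:

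$$
\begin{aligned}
\text{(Fused Lasso)}\qquad&\min_x\ \tfrac12\|x-y\|^2+\sum_i\lambda_i|x_i-x_{i+1}|,\\
\text{(Fused Barriers)}\qquad&\min_x\ \tfrac12\|x-y\|^2\quad\text{s.t.}\quad|x_i-x_{i+1}|\le\lambda_i .
\end{aligned}
$$

Each is solved by carrying an increasing function from the end of the sequence to its start. In the first problem, a step adds a line and clips the result. In the second, a step adds a line and pulls the graph apart at its zero. Mo, Shalev-Shwartz and Shártov [9] showed that both are instances of one procedure, the *Untangled Lariat*, which minimizes

$$
F(x)=\sum_{i=1}^n h_i(x_i)+\sum_{i=1}^{n-1}g_i(x_i-x_{i+1}).\tag{1}
$$

Their paper has no numbered theorems. Its central result, derived in its Section 2, is the correctness of this procedure under strong duality. That is the result we reprove.

The derivation in [9] dualizes every $g_i$ by the Fenchel–Moreau theorem and reorders the resulting minima and maxima. At every index it then splits the subdifferential of a sum twice, once for primal functions and once for conjugates. This splitting is the hard direction of the sum rule, and it needs a qualification that is not checked there.

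We replace these steps with one observation: a monotone set that crosses every line of negative slope cannot be enlarged while remaining monotone. It therefore suffices to prove the easy inclusion and to check that the recursion preserves the crossing property. We never need to know that the value functions are convex or closed. Section 2 contains the whole proof, and Sections 3–5 recover the special cases and extensions.

Dynamic programming on derivatives was developed for the fused lasso by Johnson [4]; see also the exposition [14]. It was extended by Kolmogorov, Pock and Rolínek [5] and by Yu, Chen and Li [15]. These derivative recursions treat penalties that are linear on each side of the origin. Lu and Hochbaum [6] handle general real-valued convex terms, starting from the Karush–Kuhn–Tucker conditions.

The closest other result is Theorem 3.2 of Deride, Hermosilla and Solla [3]. It describes the subgradients of the value functions of convex discrete-time control problems in any dimension. Its hard direction rests on the duality theory of Bolza problems, under relative-interior conditions on both the primal and the dual. One can also shorten [9] by quoting the sum rule and the conjugacy of sums with infimal convolutions [12, Theorems 23.8 and 16.4]. Doing so moves the work into the separation theorems behind those results, and leaves their qualifications to be verified.

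Our tools are classical, and the contribution is the route through them. The sets we call ropes are the complete non-decreasing curves of [12, §24]. Their parametrization by slanted lines is due to Minty [8], and the proximal argument is due to Moreau [10]. Adding such curves in series and in parallel is standard in nonlinear network theory [2, 7, 13]. The slope-halving in our proof is a form of the identity for the parallel sum of two resolvents [1]. Writing a duality gap as a sum of Fenchel–Young gaps is also standard; compare [3, Proposition 2.2]. We prove what we use of these facts.

## 2. Abstract Subgradient Following Without Duality

Throughout, $h_i,g_i:\mathbb R\to(-\infty,\infty]$ are convex, lower semicontinuous and not identically $\infty$. For an arbitrary function $\phi$, we write $a\in\partial\phi(x)$ if $\phi(x)$ is finite and

$$\phi(u)\ge\phi(x)+a(u-x)\quad\text{for all }u .$$

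We identify $\partial\phi$ with the set of such pairs $(x,a)$. Adding two of these tangent inequalities shows that $\partial\phi$ is *monotone*: any two of its points satisfy $(x-x')(a-a')\ge0$.

The partial value functions are

$$
f_n=0,\qquad f_{i-\frac12}=f_i+h_i,\qquad f_i(u)=\inf_{u'}\big\{g_i(u-u')+f_{i+\frac12}(u')\big\},\tag{2}
$$

with the convention $\infty-\infty=\infty$. Thus $f_{\frac12}(x_1)$ is the infimum of $F$ over $x_2,\dots,x_n$.

Define the vertical and horizontal sums of two planar sets by

$$
\begin{aligned}
A+_{\rm V}B&=\{(x,\,a+b):(x,a)\in A,\ (x,b)\in B\},\\
A+_{\rm H}B&=\{(x+z,\,a):(x,a)\in A,\ (z,a)\in B\}.
\end{aligned}
$$

The procedure first builds the sets

$$
S_n=\mathbb R\times\{0\},\qquad S_{i-\frac12}=S_i+_{\rm V}\partial h_i,\qquad S_i=S_{i+\frac12}+_{\rm H}\partial g_i .\tag{3}
$$

It then *reads out* a sequence. It chooses $x_1$ with $(x_1,0)\in S_{\frac12}$. For $i=1,\dots,n-1$, it chooses $\alpha_i$ and then $x_{i+1}$ so that

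$$
(x_i,\alpha_i)\in S_i,\qquad (x_{i+1},\alpha_i)\in S_{i+\frac12},\qquad \alpha_i\in\partial g_i(x_i-x_{i+1}).\tag{4}
$$

We now prove the following.

> **Main result.** Suppose that $S_{\frac12}\ne\emptyset$, as is the case under strong duality.
>
> **(A)** $S_j=\partial f_j$ for every $j=\frac12,1,\frac32,\dots,n$.
>
> **(B)** If $F$ has a minimizer, the read-out can be started. Once started it never stalls, and every run outputs a minimizer of $F$.

**Tangents add.** If $a\in\partial f_i(x)$ and $b\in\partial h_i(x)$, adding the tangent inequalities gives $a+b\in\partial f_{i-\frac12}(x)$. If $a\in\partial f_{i+\frac12}(x')$ and $a\in\partial g_i(x-x')$, adding them gives

$$
g_i(u-u')+f_{i+\frac12}(u')\ \ge\ g_i(x-x')+f_{i+\frac12}(x')+a(u-x),
$$

with equality at $(u,u')=(x,x')$. Taking the infimum over $u'$, we obtain

$$
f_i(x)=g_i(x-x')+f_{i+\frac12}(x')\qquad\text{and}\qquad a\in\partial f_i(x).\tag{5}
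$$

Since $S_n=\partial f_n$, downward induction gives $S_j\subseteq\partial f_j$ for all $j$.

**Ropes add.** Call a monotone set a *rope* if it meets every line of negative slope, $cx+a=t$ with $c>0$. A monotone set meets such a line at most once. Hence *a monotone set that contains a rope is equal to that rope.*

If $\phi$ is one of the $h_i$ or $g_i$, then $\partial\phi$ is a rope. Indeed, a convex function decreases at most linearly, so the lower semicontinuous function $\phi(u)+\frac c2u^2-tu$ has a minimizer $x$. Comparing $x$ with $x+\theta(u-x)$ for $0<\theta\le1$ and using convexity, we get

$$
\phi(u)-\phi(x)\ \ge\ (t-cx)(u-x)-\tfrac c2\,\theta\,(u-x)^2 .
$$

Letting $\theta\to0$ gives $(x,\,t-cx)\in\partial\phi$.

Next we show that *a nonempty vertical sum of two ropes $A,B$ is a rope.* The sum is monotone, by adding the inequalities for $A$ and $B$. Since it is nonempty, $A$ and $B$ contain points with a common abscissa. Translate each set so that its point becomes the origin; this only translates the sum.

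Write a given line of negative slope as $2cx+a=t$. Let $p(s)$ and $q(s)$ be the abscissae at which $A$ and $B$ meet the line $cx+a=s$. Monotonicity of $A$ says that

$$(p(s)-p(s'))(s-s')\ \ge\ c\,(p(s)-p(s'))^2 .$$

So $p$ is nondecreasing and continuous, and $p(0)=0$. The same holds for $q$. The continuous function

$$s\ \mapsto\ p(s)-q(t-s)$$

equals $-q(t)$ at $s=0$ and $p(t)$ at $s=t$. As $p(t)q(t)\ge0$, it vanishes at some $s$. For $x=p(s)=q(t-s)$ we have $(x,\,s-cx)\in A$ and $(x,\,t-s-cx)\in B$. Therefore $(x,\,t-2cx)\in A+_{\rm V}B$, as required.

Swapping the two coordinates preserves ropes, so a nonempty horizontal sum of ropes is also a rope.

**Conclusion.** Since $S_{\frac12}\neq\emptyset$, every sum in (3) is nonempty. The set $S_n$ is a rope, so every $S_j$ is a rope. It lies in the monotone set $\partial f_j$ and hence equals it. This proves (A).

The first coordinate of a minimizer of $F$ minimizes $f_{\frac12}$, so by (A) the read-out can be started. Each later choice in (4) is available by the definition of the two sums. By (5), every run satisfies

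$$f_{i-\frac12}(x_i)=h_i(x_i)+g_i(x_i-x_{i+1})+f_{i+\frac12}(x_{i+1})\qquad(i<n).$$

These equations telescope to $F(x)=f_{\frac12}(x_1)$. Since $0\in\partial f_{\frac12}(x_1)$, this value is $\inf f_{\frac12}=\inf F$. This proves (B).

**The original formulation.** The paper [9] states its hypothesis and definitions using conjugates, $\phi^*(a)=\sup_u\{au-\phi(u)\}$. It remains to check that we have covered that formulation. By the definitions, the quantity

$$\Delta_\phi(x,a)=\phi(x)+\phi^*(a)-ax$$

is nonnegative, and it vanishes exactly when $a\in\partial\phi(x)$.

*The hypothesis.* Strong duality, $\min F=\max G$, supplies $x$ and $\alpha$ with $F(x)=G(\alpha)$. Here $\alpha_0=\alpha_n=0$ and $G(\alpha)=-\sum_i h_i^*(\alpha_{i-1}-\alpha_i)-\sum_i g_i^*(\alpha_i)$. Because the bilinear terms cancel,

$$0=F(x)-G(\alpha)=\sum_{i=1}^n\Delta_{h_i}(x_i,\alpha_{i-1}-\alpha_i)+\sum_{i=1}^{n-1}\Delta_{g_i}(x_i-x_{i+1},\alpha_i).$$

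Every term therefore vanishes. Downward induction in (3) gives $(x_i,\alpha_i)\in S_i$ and $(x_i,\alpha_{i-1})\in S_{i-\frac12}$. In particular, $S_{\frac12}\ne\emptyset$.

*The sets.* The paper writes $\delta\in\partial g_i^*(a)$ where we write $a\in\partial g_i(\delta)$. Our condition implies theirs, since it gives $g_i^*(b)\ge b\delta-g_i(\delta)=g_i^*(a)+\delta(b-a)$ for all $b$. Thus the monotone set $\partial g_i^*$ contains the mirror image of the rope $\partial g_i$, and so equals it. The paper also restricts $S_n$ to the domain of $h_n$, which changes no other set.

*The value functions.* The nested max–min that defines $f_i$ in [9] unfolds to

$$f_i(u)=\sup_b\big\{bu-g_i^*(b)-f^*_{i+\frac12}(b)\big\}.$$

Our proof of (A) used the infimum in (2) only to obtain (5), and (5) holds for this definition too. Taking $b=a$ gives $f_i(u)\ge g_i(x-x')+f_{i+\frac12}(x')+a(u-x)$, and $\Delta\ge0$ gives the reverse inequality at $u=x$.

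*The read-out.* The last condition in (4) is omitted in [9]. It holds automatically when $S_{i+\frac12}$ has only one point at height $\alpha_i$, as it does whenever $h_{i+1}$ is strictly convex. Otherwise it is a necessary rule for breaking ties (Appendix A). $\blacksquare$

## 3. Derived Algorithms

The concrete update rules of [9] can be read from the shape of $\partial g_i$. Let $h_i$ be the Bregman divergence to $y_i$ of a differentiable, strictly convex $\varphi:\mathbb R\to\mathbb R$. Then $h_i'(x)=\varphi'(x)-\varphi'(y_i)$. The squared loss is the case $\varphi(x)=x^2/2$.

We show by downward induction that $S_i$ is the graph of a continuous nondecreasing function $a_i$ that has a zero. This holds for $a_n=0$. If it holds for $a_{i+1}$, then $S_{i+\frac12}$ is the graph of

$$a_{i+\frac12}(x)=a_{i+1}(x)+\varphi'(x)-\varphi'(y_{i+1}).$$

This function is continuous and strictly increasing. It has a zero $z_i$ between $y_{i+1}$ and a zero of $a_{i+1}$. It remains to form the horizontal sum.

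### 3.1 Fused Lasso and Isotonic Regression

Let $g_i(\delta)=\sup_{a\in I_i}a\delta$, where $I_i$ is a closed interval containing $0$. The choice $I_i=[-\lambda_i,\lambda_i]$ gives the fused lasso, and $I_i=[0,\infty)$ gives isotonic regression.

The set $\partial g_i$ consists of $\{0\}\times I_i$, a ray pointing left from its lower end, and a ray pointing right from its upper end. An infinite end carries no ray. The horizontal sum keeps the part of $S_{i+\frac12}$ with heights in $I_i$ and attaches the rays. Hence

$$a_i(x)=\text{the point of }I_i\text{ nearest to }a_{i+\frac12}(x).$$

### 3.2 Fused Barriers

Let $g_i$ be $0$ on $[-\lambda_i,\lambda_i]$ and $\infty$ elsewhere. The set $\partial g_i$ consists of $[-\lambda_i,\lambda_i]\times\{0\}$, a ray pointing down from its left end, and a ray pointing up from its right end. The horizontal sum is therefore the graph of

$$
a_i(x)=\begin{cases}
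a_{i+\frac12}(x+\lambda_i)&x<z_i-\lambda_i,\\
0&|x-z_i|\le\lambda_i,\\
a_{i+\frac12}(x-\lambda_i)&x>z_i+\lambda_i.
\end{cases}
$$

In both subsections $a_i$ is continuous, nondecreasing and zero at $z_i$, which completes the induction. In particular $a_{\frac12}$ has a zero. So the read-out starts and returns an optimum, and no duality assumption has to be verified.

## 4. High-Order Variational Penalties

Section 4 of [9] extends the recursion to a filter $\ell_0=-1,\ell_1,\dots,\ell_k$. The sets are no longer planar, but the gap identity used above is enough to prove the extension. Put

$$
\delta_j(x)=\sum_{m=0}^k\ell_m x_{j+1-m},\qquad F(x)=\sum_{r=1}^n h_r(x_r)+\sum_{j=k}^{n-1}g_j(\delta_j(x)).
$$

For a suffix $\alpha=\alpha_{i:n-1}$ with $i\ge k$, padded with zeros, let $\beta_r=-\sum_{m=0}^k\ell_m\alpha_{r-1+m}$. Collecting the coefficient of each $x_r$ gives

$$\sum_{j=i}^{n-1}\alpha_j\delta_j(x)+\sum_{r=1}^n\beta_rx_r=0.\tag{6}$$

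The set $S_n$ pairs every $x\in\mathbb R^n$ with the empty suffix. For $k\le i<n$, the recursion is

$$
\begin{aligned}
S_{i+\frac12}&=\{(x_{1:i+1},\alpha_{i:n-1}):\ (x_{1:i+1},\alpha_{i+1:n-1})\in S_{i+1},\ \ \beta_{i+1}\in\partial h_{i+1}(x_{i+1})\},\\
S_i&=\{(x_{1:i},\alpha_{i:n-1}):\ \exists x_{i+1},\ (x_{1:i+1},\alpha_{i:n-1})\in S_{i+\frac12},\ \ \alpha_i\in\partial g_i(\delta_i(x))\}.
\end{aligned}
$$

The *tail* problem at a prefix $x_{1:i}$ has the primal and dual objectives

$$
\begin{aligned}
F_i(x)&=\sum_{j=i}^{n-1}\big[g_j(\delta_j(x))+h_{j+1}(x_{j+1})\big],\\
L_i(x_{1:i},\alpha)&=-\sum_{r=1}^i\beta_rx_r-\sum_{j=i}^{n-1}\big[g_j^*(\alpha_j)+h_{j+1}^*(\beta_{j+1})\big].
\end{aligned}
$$

Let $f_i(x_{1:i})=\inf_{x_{i+1:n}}F_i(x)$ and $f_{i-\frac12}=f_i+h_i(x_i)$. By (6),

$$
F_i(x)-L_i(x_{1:i},\alpha)=\sum_{j=i}^{n-1}\big[\Delta_{g_j}(\delta_j(x),\alpha_j)+\Delta_{h_{j+1}}(x_{j+1},\beta_{j+1})\big].\tag{7}
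$$

Since $\beta_{j+1}$ involves only $\alpha_j,\alpha_{j+1},\dots$, each half-step of the recursion requires exactly one more term on the right to vanish. Therefore, with no duality assumption,

$$
(x_{1:i},\alpha)\in S_i\iff F_i(x)=L_i(x_{1:i},\alpha)\ \text{ for some }x_{i+1:n}.\tag{8}
$$

We now deduce the assertions of [9] from (7) and (8).

**Optimality.** Let $G(\alpha)=-\sum_r h_r^*(\beta_r)-\sum_j g_j^*(\alpha_j)$ be the full dual objective. Adding $\sum_{r\le k}\Delta_{h_r}(x_r,\beta_r)$ to (7) with $i=k$ turns its left side into $F(x)-G(\alpha)$, so $F\ge G$. Consider the points of $S_k$ that satisfy the boundary conditions $\beta_r\in\partial h_r(x_r)$ for $r\le k$. Unwinding the recursion from these points produces exactly the pairs with $F(x)=G(\alpha)$. Strong duality for the whole problem says that such a pair exists, and in any such pair $x$ is a minimizer.

**Dual solutions.** By (7), $F_i\ge L_i$. If strong duality holds for the tail at $x_{1:i}$, then (8) says that $S_i$ pairs this prefix with exactly the maximizers of $L_i(x_{1:i},\cdot)$. Otherwise $S_i$ pairs it with nothing.

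**Subgradients.** If $(x_{1:i},\alpha)\in S_i$, then $L_i(\cdot,\alpha)$ is an affine minorant of $f_i$ that touches it at $x_{1:i}$. So $-\beta_{1:i}\in\partial f_i(x_{1:i})$. For a point of $S_{i+\frac12}$, this fact at level $i+1$ makes $\sum_{m\ge1}\ell_m\alpha_{i+m}$ a subgradient of $f_{i+1}$ in its last argument. Adding $\beta_{i+1}\in\partial h_{i+1}(x_{i+1})$ gives

$$\alpha_i\in\partial f_{i+\frac12}(x_{i+1}\mid x_{1:i}),\tag{9}$$

where the prefix after the bar is held fixed.

For the converse we use strong duality at every level of the nested min–max of [9]. That is, we assume it for each tail of finite value, with its first multiplier either free or frozen. Suppose that $a\in\partial f_{i+\frac12}(x_{i+1}\mid x_{1:i})$. Freezing $\alpha_i=a$ amounts to replacing $g_i$ by $\delta\mapsto a\delta$, which does not change $S_{i+\frac12}$. Since $\ell_0=-1$, the new tail is minimized by $x_{i+1}$ followed by an optimal continuation. Strong duality gives a suffix $\alpha$ that makes every term of (7) vanish. The first term forces $\alpha_i=a$, and the others give $(x_{1:i+1},\alpha)\in S_{i+\frac12}$. The two instances of strong duality used here are necessary, since by (7) this membership implies them.

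Thus (9) describes the pairs $(x_{1:i+1},\alpha_i)$ that occur in $S_{i+\frac12}$. Imposing $\alpha_i\in\partial g_i(\delta_i(x))$ and eliminating $x_{i+1}$ describes the pairs $(x_{1:i},\alpha_i)$ that occur in $S_i$. These are the conditions by which [9] introduces the two sets.

## 5. Multivariate Variational Penalties

Let $x_i\in\mathbb R^d$ and read products as inner products. The addition of tangents in Section 2 is unchanged. So $S_j\subseteq\partial f_j$, and any read-out that starts returns a minimizer.

The case solved exactly in [9] is $h_i(x)=\frac12(x-y_i)^\top Q_i(x-y_i)$ with $Q_i\succ0$, and $g_i(\delta)=\frac12\|\delta\|^2$. Here a dimension count replaces the intermediate value theorem. The two sums in (3) act by the invertible affine maps

$$(x,a)\mapsto\big(x,\ a+Q_i(x-y_i)\big)\qquad\text{and}\qquad(x,a)\mapsto(x+a,\ a).$$

Hence each $S_j$ is an affine space of dimension $d$. The map $(x,a)\mapsto x+a$ is injective on the monotone set $\partial f_j$. It therefore sends $S_j$ onto $\mathbb R^d$, and so $\partial f_j$ has no other points. This proves (A), and (B) follows as before.

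To obtain the matrix recursion, write $S_i=\{(x,a):A_ix+B_ia+c_i=0\}$, starting from $(A_n,B_n,c_n)=(0,I,0)$. A point $(x,a)$ lies in $S_{i-1}$ exactly when $\big(x-a,\ a-Q_i(x-a-y_i)\big)\in S_i$. Substituting gives

$$A_{i-1}=A_i-B_iQ_i,\qquad B_{i-1}=B_i(I+Q_i)-A_i,\qquad c_{i-1}=c_i+B_iQ_iy_i .$$

## 6. Concluding Remarks

We have shown the following:

- Subgradient following on a scalar chain is correct because tangents add and ropes add.
- Nonemptiness of the last set can replace strong duality, and no compactness is needed.
- The extension to filters follows from one gap identity, and the quadratic multivariate case follows from a dimension count.

We have not revisited the data structures, running-time bounds or $\ell_\infty$ solver of [9]. Nor do we address its conjecture on the number of facets for second-order penalties. Appendix B gives a short proof of its convergence rate for the $\ell_2$ penalty.

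## Appendix A. Limits of the Main Result

In each example $n=2$. The indicator of a set is $0$ on the set and $\infty$ off it.

**Ties must be broken.** Let $h_1(x)=g_1(x)=x^2$ and $h_2=0$. Then $x_1=\alpha_1=0$ and $S_{\frac32}=\mathbb R\times\{0\}$. Without the last condition in (4), every $x_2$ would be allowed. Yet $(0,0)$ is the only minimizer.

**The hypothesis cannot be dropped.** Let $h_1(x)=h_2(-x)=1-\sqrt x$ for $x\in[0,1]$, with the value $\infty$ for other $x$. Let $g_1$ be the indicator of $\{0\}$. Then $\min F=F(0,0)=2$. The abscissae of $\partial h_1$ are positive and those of $S_1=\partial h_2$ are negative, so $S_{\frac12}=\emptyset$. Here $G(\alpha)=2-1/(2\alpha)$ for $\alpha\ge\frac12$, so the dual supremum is also $2$. Strong duality in [9] must therefore include attainment of the maximum, as its notation indicates.

**The rope argument is specific to scalars.** In $\mathbb R^2$, let $h_1,h_2$ be the indicators of two closed discs that touch externally at the origin. Let $g_1$ be the indicator of $\{0\}$. Then $\partial f_{\frac12}=\{0\}\times\mathbb R^2$, whereas $S_{\frac12}$ is $\{0\}$ times the line through the centres. So (A) fails for general vector-valued problems even when $S_{\frac12}\ne\emptyset$.

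## Appendix B. Convergence of the Multivariate Surrogate

Algorithm 1 of [9] minimizes $\Phi(x)=\frac12\sum_i\|x_i-y_i\|^2+\sum_i g_\epsilon(x_{i+1}-x_i)$, where $g_\epsilon$ is the Huber loss. Its rate follows from the standard analysis of gradient descent [11]. Write

$$g_\epsilon(\delta)=\min_{\rho\ge\epsilon}\Big\{\frac{\|\delta\|^2}{2\rho}+\frac{\rho-\epsilon}2\Big\}.$$

Step $t$ freezes the minimizing values $\rho_i=\max(\|x^t_{i+1}-x^t_i\|,\epsilon)$ and minimizes the resulting quadratic $P$. We have $P\ge\Phi$ with equality at $x^t$, so the two functions have the same gradient $v$ there.

Let $\eta=\min_i\rho_i\ge\epsilon$. Since $\sum_i\|u_{i+1}-u_i\|^2\le4\sum_i\|u_i\|^2$, the Hessian of $P$ is at most $(1+4/\eta)I$. Hence

$$\Phi(x^{t+1})\ \le\ \min P\ \le\ \Phi(x^t)-\frac{\eta}{4+\eta}\cdot\frac{\|v\|^2}2 .$$

As $\Phi$ is $1$-strongly convex, $\|v\|^2/2\ge\Phi(x^t)-\min\Phi$. Therefore

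$$\Phi(x^{t+1})-\min\Phi\ \le\ \frac4{4+\eta}\,\big(\Phi(x^t)-\min\Phi\big),$$

which is the rate obtained in [9].
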